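# An Elementary Derivation of the Mean Conductance of a Chaotic Cavity in the Crossover from Orthogonal to Unitary Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Pandey–Mehta random-matrix model of a chaotic cavity in a weak magnetic field, at the band centre and with a fixed number $M\ge2$ of ideally coupled channels. Pluhař, Weidenmüller, Zuk and Lewenkopf expressed its mean conductance, in the limit of large matrix dimension, as a threefold integral obtained from a supersymmetric non-linear sigma model. We prove their formula for every $M\ge 2$ and every value of the symmetry-breaking parameter, without the sigma model. The proof finds the distribution of one scattering state by Gaussian conditioning, and then uses two mean-value identities for a sphere. It gives the conductance directly in terms of one-dimensional integrals, from which the orthogonal limit, the unitary limit and the large-field tail can be read off.

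## 1 Introduction

A weak magnetic field raises the average conductance of a ballistic cavity with chaotic classical dynamics. Random-matrix theory describes this effect as a crossover from the Gaussian orthogonal ensemble (GOE) to the Gaussian unitary ensemble (GUE). For two ideal leads with $M/2$ channels each, Landauer's formula with spin gives

$$
\overline g=\tfrac12M^2\sigma , \tag{1.1}
$$

where $\sigma$ is the mean probability of scattering from one given channel into another. Unitarity and coherent back-scattering fix the end points: $\sigma=1/(M+1)$ for the GOE and $\sigma=1/M$ for the GUE.

The curve between them was found by Pluhař, Weidenmüller, Zuk and Lewenkopf [1], using the supersymmetry method [2,3]. Their calculation reduces the average to an integral over a supermanifold with eight commuting and eight anticommuting coordinates. It then applies a nilpotent change of variables and extracts the terms of eighth order. The outcome is a threefold integral with a singular integrand, whose limiting cases require substantial further work.

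The later exact treatments known to us follow the same route. They include the correlation functions of Ref. [4] and the recent work on distributions in Ref. [5]. Diagrammatic and semiclassical methods [6,7] give expansions in $1/M$. The solvable Brownian-motion model of Ref. [8] is a different ensemble of scattering matrices.

Our aim is a direct and rigorous proof. Let $t$ be the symmetry-breaking parameter of the model defined in Section 2, and put

$$
v=\frac2{1+y},\qquad J=\int_1^\infty v^{M+1}e^{-2t(y^2-1)}\,dy,\qquad K=\int_1^\infty y\,v^{M+1}e^{-2t(y^2-1)}\,dy .
$$

We establish the following statement.

*For ideal coupling at the band centre, every integer $M\ge2$ and every $t\ge0$, the mean probability converges, as the matrix dimension tends to infinity, to*

$$
\sigma(t,M)=\frac1M-\frac1{2^M}\int_{-1}^1(1+x)^{M-1}e^{-2t(1-x^2)}\left\{\frac{1-2tK-2tJ(1-x^2)}{M+1}+\frac{2tKx}{M-1}\right\}dx . \tag{1.2}
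$$

*This equals the threefold integral of Ref. [1], reproduced in Eq. (4.4) below.*

We have not found the form (1.2) in the literature.

The idea is that, by unitarity, $\sigma$ is determined by a single scattering state. That state solves a linear equation with Gaussian coefficients, so its density is a Gaussian factor times the conditional mean of a Jacobian.

This way of thinking has close precedents. Sommers and Iida [9] used an identity of this type for the eigenvectors of the same ensemble. Van Langen, Brouwer and Beenakker [10] deduced from their result the distribution of the phase rigidity, using the decomposition of a complex vector from Ref. [11] that we also use. Fyodorov [12] interpreted the identity as a Kac–Rice formula and developed it for eigenvectors of non-Hermitian matrices. The phase rigidity of scattering states at zero field was studied by Brouwer [13]. Our averaging of a product of determinants is the standard one, as in Ref. [14]. What we add is the application to a scattering state in the crossover, the evaluation of the resulting integrals, and their identification with the result of Ref. [1].

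Section 2 defines the model, and Section 3 derives the distribution of the scattering state. Section 4 obtains Eq. (1.2) and its special cases. Sections 5 and 6 contain a discussion and conclusions. Appendix A evaluates one finite Grassmann integral. Appendix B, which is not needed for Eq. (1.2), identifies it with the threefold integral.

## 2 The Model

The closed cavity is described by the $N\times N$ Pandey–Mehta Hamiltonian [15]

$$
H=\frac{U+i\epsilon V}{\sqrt N},\qquad \epsilon=\sqrt{t/N}. \tag{2.1}
$$

Here $U$ is real symmetric and $V$ is real antisymmetric. Their independent entries are centred Gaussians of variance $1$, except that the diagonal entries of $U$ have variance $2$. We write $\mathbb E$ for the ensemble average. A bar over a number, vector or matrix denotes complex conjugation from now on.

The leads enter through a real $M\times N$ matrix $W$. At the band centre the scattering matrix is

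$$
S=1-2\pi i\,W(-H+i\pi W^TW)^{-1}W^T .
$$

Ideal coupling means $\pi WW^T=1$. This is the model of Ref. [1], with the energy scale set to one and all transmission coefficients equal to one.

The ensemble is invariant under real orthogonal transformations and under $H\to-H$. We may therefore take

$$
S_{jl}=\delta_{jl}-2i\,(D^{-1})_{jl}\quad(j,l\le M),\qquad D=H+iP, \tag{2.2}
$$

where $P$ projects onto the first $M$ coordinates. The matrix $D$ is almost surely invertible, since $\det D$ is a non-zero polynomial in the entries of $H$.

The matrix $S$ is unitary, and its distribution is invariant under permutations of the channels. Hence, for $j\neq l$,

$$
\mathbb E|S_{jl}|^2=\frac{\mathbb E\,\tau}{M-1},\qquad \tau=1-|\zeta|^2,\qquad \zeta=S_{11}. \tag{2.3}
$$

We keep $M$ and $t$ fixed and take $N$ large. The sign $\propto$ hides only factors that depend on $N$ and $M$ alone, and in particular **not on $t$**. This will allow us to find the normalization at the very end.

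## 3 Kac–Rice Formalism

### 3.1 Scattering State

Let $a$ be the first basis vector. For $\psi\in\mathbb C^N$ define

$$
u=P\psi,\qquad f=a-iu,\qquad b=a-2iu,
$$

so that

$$
D\psi-a=H\psi-f,\qquad 4\operatorname{Im}\psi^\dagger f=1-|b|^2 .
$$

The scattering state is $\psi=D^{-1}a$. For this state $b$ is the first column of $S$, and $\zeta=a^Tb$. Whenever $|b|=1$, we have

$$
|u|^2+|f|^2=1,\qquad u^Tu+f^Tf=\zeta . \tag{3.1}
$$

For fixed $\psi$, the Gaussian vector $H\psi$ lies in the real hyperplane $\{\chi:\operatorname{Im}\psi^\dagger\chi=0\}$. It has a density $\rho_\psi$ there for all $\psi\ne0$ if $t>0$. If $t=0$, it has one on the open set where $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ are linearly independent. On these sets the distribution of the scattering state is

$$
4|\psi|\,\delta(1-|b|^2)\;\rho_\psi(f)\;\mathbb E\big[\,|\det D|^2\;\big|\;H\psi=f\,\big]\,d\psi . \tag{3.2}
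$$

To prove this, let $\mathcal O$ be continuous with compact support in the relevant set, and let $\delta_\kappa$ be an isotropic Gaussian density of width $\kappa$ on $\mathbb C^N$. A linear change of variables gives

$$
\int \mathcal O(\psi)\,|\det D|^2\,\delta_\kappa(H\psi-f)\,d\psi\;\longrightarrow\;\mathcal O(D^{-1}a)\qquad(\kappa\to0).
$$

The left side is bounded by $\sup|\mathcal O|$, so we may take expectations.

Now split $\delta_\kappa$ into its factors normal and tangential to the hyperplane. The normal factor is not random, and it tends weakly to $4|\psi|\,\delta(1-|b|^2)$. The expectation of the tangential factor times $|\det D|^2$ is a smoothing of a Gaussian times a polynomial. It converges locally uniformly, and on $|b|=1$ its limit is the product of the last two factors in Eq. (3.2). This proves the formula.

### 3.2 Gaussian Weight

Outside a null set we can write

$$
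\psi=\sqrt N\,e^{i\varphi/2}(\ell_1o_1+i\ell_2o_2),\qquad \ell_1\ge\ell_2>0,
$$

where $o_1,o_2$ are the first two vectors of a real orthonormal basis $o_1,\dots,o_N$. Define

$$
r=\frac1{2\ell_1\ell_2},\qquad y=r(\ell_1^2+\ell_2^2)\ge1,\qquad \omega=e^{i\varphi}\sqrt{y^2-1},\qquad k=y-\operatorname{Re}(\bar\omega\zeta).
$$

Then $|\psi|^2=Ny/r$ and $\psi^T\psi=N\omega/r$. We now determine the joint density of $(b,r,y,\varphi)$.

In the basis $o_j$, the components of $e^{-i\varphi/2}H\psi$ with $j\ge3$ are

$$
(\ell_1U_{j1}-\epsilon\ell_2V_{j2})+i(\ell_2U_{j2}+\epsilon\ell_1V_{j1}). \tag{3.3}
$$

Their real and imaginary parts are independent. The product of the two variances is $[(1-\epsilon^2)^2+4\epsilon^2y^2]/4r^2$.

The components $j=1,2$ contribute three further orthonormal coordinates on the hyperplane:

$$
\ell_1U_{11}-\epsilon\ell_2V_{12},\qquad \ell_2U_{22}-\epsilon\ell_1V_{12},\qquad (\ell_1^2+\ell_2^2)^{1/2}\,U_{12}. \tag{3.4}
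$$

Their covariance matrix has determinant $y\,[1+\epsilon^2(2y^2-1)]/r^3$.

Let $-h^2/2$ denote the exponent of $\rho_\psi(f)$. At fixed $(b,r,y,\varphi)$, the vectors $Po_1$ and $Po_2$ are $O(N^{-1/2})$, because $|u|\le1$. Only the coordinates (3.3) therefore contribute to $h$ in the limit, and

$$
\tfrac12h^2\longrightarrow r\big(y|f|^2-\operatorname{Re}\bar\omega f^Tf\big). \tag{3.5}
$$

Next we treat the volume element. Let $NC$ be the $2\times2$ Gram matrix of $(\operatorname{Re}\psi,\operatorname{Im}\psi)$, and $C_u$ that of $(\operatorname{Re}u,\operatorname{Im}u)$. By orthogonal invariance, Eq. (3.2) depends on $(1-P)\psi$ only through its Gram matrix $NC-C_u$.

We use the Wishart Jacobian: for real $n\times2$ matrices $Z$, the image of Lebesgue measure under $Z\mapsto Z^TZ$ has density proportional to $\det(Z^TZ)^{(n-3)/2}$. Here $n=N-M$, and

$$
\det C=\frac1{4r^2},\qquad dC\propto r^{-4}\,dr\,dy\,d\varphi,\qquad \tfrac12\operatorname{tr}C^{-1}C_u=r\big(y|u|^2-\operatorname{Re}\bar\omega u^Tu\big). \tag{3.6}
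$$

Finally, put $B=(\psi,\bar\psi,o_3,\dots,o_N)$ and $\tilde D=B^\dagger DB$. Since $|\det B|^2=N^2/r^2$, we have $|\det D|^2=(r/N)^4|\det\tilde D|^2$.

The powers of $r$ from $|\psi|\rho_\psi$, the Wishart factor, $dC$ and the determinant add up to

$$
(N-1)-(N-M-3)-4+4=M+2 .
$$

Let $db$ be the uniform probability measure on $|b|=1$. The joint density with respect to $db\,dr\,dy\,d\varphi$ is then

$$
\propto\; r^{M+2}\,\Phi_N\,\Delta_N,\qquad \Delta_N=\mathbb E\big[\,|\det\tilde D|^2\;\big|\;H\psi=f\,\big], \tag{3.7}
$$

where

$$
\Phi_N=\frac{e^{-h^2/2}\,\det(1-C^{-1}C_u/N)^{(N-M-3)/2}}{[1+\epsilon^2(2y^2-1)]^{1/2}\,[(1-\epsilon^2)^2+4\epsilon^2y^2]^{N/2-1}}
$$

if $NC>C_u$, and $\Phi_N=0$ otherwise. Equations (3.1), (3.5) and (3.6) give

$$
\Phi_N\longrightarrow e^{\,t-2ty^2-rk}. \tag{3.8}
$$

We also need a bound that is uniform in $N$. The covariance of $H\psi$ is at most $2y/r$, so $h^2\ge r|f|^2/2y$. Likewise $\operatorname{tr}C^{-1}C_u\ge r|u|^2/y$. The second bracket in the denominator is at least $1+2ty^2/N$. Using $\det(1-Z)\le e^{-\operatorname{tr}Z}$, Eq. (3.1) and Bernoulli's inequality, we obtain for $N\ge\max(4M+12,2t)$

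$$
\Phi_N\le e^{-h^2/4}\,e^{-r/8y}\Big(1+\frac{ty^2}{2M+6}\Big)^{-M-3}. \tag{3.9}
$$

### 3.3 Average of the Determinant

Under the condition $H\psi=f$,

$$
D\psi=a,\qquad D^\dagger\psi=b,\qquad D\bar\psi=\bar b+(H-\bar H)\bar\psi,\qquad D^\dagger\bar\psi=\bar a+(H-\bar H)\bar\psi .
$$

Also $\psi^\dagger(H-\bar H)\bar\psi=0$ by antisymmetry. The only random quantities in the first two rows and columns of $\tilde D$ are therefore

$$
\xi_j=o_j^T(H-\bar H)\bar\psi=2i\epsilon e^{-i\varphi/2}(\ell_1V_{j1}-i\ell_2V_{j2})\quad(j\ge3),
$$

$$
\eta=\psi^T(H-\bar H)\bar\psi=\frac{2\sqrt t}{r}\,V_{12}.
$$

These occur only in the second row and the second column.

By Eqs. (3.3) and (3.4), the conditioned variables $V_{j1},V_{j2},V_{12}$ are still independent Gaussians. Their variances are at most $1$, and the vector of their means has length at most $h$. Hence

$$
\mathbb E\big[1+\eta^2+|\xi|^4\;\big|\;H\psi=f\big]\le \text{const}\,(1+y/r)^2(1+h^4), \tag{3.10}
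$$

with a constant depending only on $t$.

At fixed $(b,r,y,\varphi)$, the variances are $1-O(\epsilon^2)$ and the vector of means has length $O(\epsilon)$. The law of large numbers then gives, with all moments,

$$
|\xi|^2\to\frac{4ty}{r},\qquad \xi^T\xi\to-\frac{4t\bar\omega}{r}. \tag{3.11}
$$

Moreover, $\eta$ tends in law, with all moments, to a centred Gaussian of variance $4t/r^2$.

The block $H'=(o_j^THo_l)_{j,l\ge3}$ is independent of $\xi$, $\eta$ and the condition, and is orthogonally invariant. We choose $o_3,\dots,o_{M+2}$ by applying the Gram–Schmidt procedure to the $M$ channel vectors. Given $\xi$, we then rotate the remaining basis vectors so that $\xi_j=0$ for $j>M+4$.

In this basis $\tilde D=X+H'$, where $H'$ is padded with two zero rows and columns and $X$ is confined to the leading block of size $M+4$. Apart from $\xi$ and $\eta$, the entries of $X$ are bounded by an absolute constant. Up to terms that tend to zero,

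$$
X=\begin{pmatrix}\frac i2(R-L)^\dagger R+\operatorname{diag}(0,\eta)&L^\dagger&\Xi^\dagger\\ R&i1_M&0\\ \Xi&0&0\end{pmatrix},\qquad R=(a,\bar b),\quad L=(b,\bar a),\quad \Xi=(0,\xi). \tag{3.12}
$$

Here $\xi$ has been shortened to its components $M+3$ and $M+4$, and we have used $(u,\bar u)=(R-L)/2i$.

To average over $H'$, write

$$
|\det\tilde D|^2=\int d\chi\,\exp\big(\bar\chi_1\tilde D\chi_1+\bar\chi_2\tilde D^\dagger\chi_2\big).
$$

The four vectors $\chi_1,\chi_2,\bar\chi_1,\bar\chi_2$ have independent anticommuting components. The integral extracts the coefficient of $\prod_j\bar\chi_{1j}\chi_{1j}\bar\chi_{2j}\chi_{2j}$. For $n=(x,w,c)\in\mathbb R\times\mathbb C\times\mathbb C=\mathbb R^5$, set

$$
n[\chi]=i\big\{x(\bar\chi_1\!\cdot\!\chi_1-\bar\chi_2\!\cdot\!\chi_2)+w\,\bar\chi_1\!\cdot\!\chi_2+\bar w\,\bar\chi_2\!\cdot\!\chi_1+c\,\bar\chi_1\!\cdot\!\bar\chi_2+\bar c\,\chi_1\!\cdot\!\chi_2\big\}.
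$$

The covariance of the Hamiltonian is

$$
N\,\mathbb E H_{jl}H_{j'l'}=(1+\epsilon^2)\delta_{jl'}\delta_{lj'}+(1-\epsilon^2)\delta_{jj'}\delta_{ll'} .
$$

With scalar products restricted to the sites $j\ge3$, the average of $\exp\sum_\mu\bar\chi_\mu H'\chi_\mu$ is therefore

$$
\exp\Big\{-\frac{1+\epsilon^2}{2N}\sum_{\mu,\nu}(\bar\chi_\mu\!\cdot\!\chi_\nu)(\bar\chi_\nu\!\cdot\!\chi_\mu)-\frac{1-\epsilon^2}{N}(\bar\chi_1\!\cdot\!\bar\chi_2)(\chi_1\!\cdot\!\chi_2)\Big\}.
$$

This is also the average of $\exp\{ix_0\sum_\mu\bar\chi_\mu\!\cdot\!\chi_\mu+n[\chi]\}$ over six ordinary real variables $(x_0,n)$, with the normalized weight

$$
\frac{(N/\pi)^3}{(1+\epsilon^2)^2(1-\epsilon^2)}\exp\Big\{-N\frac{x_0^2+x^2+|w|^2}{1+\epsilon^2}-N\frac{|c|^2}{1-\epsilon^2}\Big\}. \tag{3.13}
$$

Each of the $N'=N-M-4$ sites outside the block $X$ now gives a factor $|n|^2-x_0^2$. The sites inside it give a polynomial $F(X;x_0,n)$ that does not depend on $N$.

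Put $(|n|,x_0)=\varrho(\cos\vartheta,\sin\vartheta)$, with $|\vartheta|\le\pi/2$. At $t=0$ the resulting weight is proportional to

$$
\varrho^{2N'+5}e^{-N\varrho^2}\,(\cos2\vartheta)^{N'}\cos^4\vartheta\;d\varrho\,d\vartheta
$$

times the uniform measure on $S^4$. It concentrates at $\varrho=1$, $\vartheta=0$. The peaks at $\vartheta=\pm\pi/2$ have relative weight $O(N^{-2})$, because of the factor $\cos^4\vartheta$.

The ratio of the weight (3.13) to its value at $t=0$ is $O(e^{t\varrho^2})$. It converges locally uniformly, and on $x_0=0$, $|n|=1$ its limit is $e^{t-2t|c|^2}$. Thus, after division by a constant depending only on $N$ and $M$, the average of $|\det\tilde D|^2$ over $H'$ is a polynomial in $X,\bar X$ whose coefficients converge to those of

$$
\int_{S^4}e^{\,t-2t|c|^2}F(X;0,n)\,dn . \tag{3.14}
$$

Write $p=1+x$ and $q=|c|^2$. The uniform measure on $S^4$ projects to a multiple of $dx\,dq$ on $0\le q\le1-x^2$. Appendix A shows that, for the matrix (3.12) and $|n|=1$,

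$$
\begin{aligned}
F(X;0,n)=(2p)^{M-2}\Big\{\tau^2&+2\tau\big[|\xi|^2(p-q)-q\operatorname{Re}(\zeta\,\xi^T\xi)\big]\\
&+(2p-\tau q)\big[|\xi|^4(1-q)+|\xi^T\xi|^2q+\eta^2\big]\Big\}.
\end{aligned}\tag{3.15}
$$

By Eq. (3.11), the conditional mean of the braces tends to

$$
\tau^2+\frac{8t\tau}{r}(yp-kq)+\frac{4t}{r^2}(2p-\tau q)\big(1+4t(y^2-q)\big). \tag{3.16}
$$

### 3.4 Limiting Distribution

Suppose first that $t>0$. A determinant is linear in each row and each column. The normalized $\Delta_N$ is therefore bounded by a constant times the left side of Eq. (3.10). Together with Eq. (3.9), this bounds the expression (3.7) by

$$
\text{const}\cdot r^{M+2}(1+y/r)^2e^{-r/8y}\,y^{-2M-6},
$$

which is integrable. We may apply dominated convergence, using Eqs. (3.8), (3.14) and (3.16), and integrate over $r$. For every bounded measurable $\mathcal O$ we find

$$
\mathbb E\,\mathcal O(\zeta)=\mathcal N_N\Big\{\int d\mu\int db\int_0^{2\pi}\frac{d\varphi}{2\pi}\,\mathcal O(\zeta)\,T+o(1)\Big\}. \tag{3.17}
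$$

The constant $\mathcal N_N$ does not depend on $t$, the measure is

$$
d\mu=p^{M-2}e^{-2t(q+y^2-1)}\,dx\,dq\,dy\qquad(-1\le x\le1,\quad 0\le q\le1-x^2,\quad y\ge1),
$$

and

$$
T=\frac{(M+1)(M+2)\tau^2}{k^{M+3}}+\frac{8t(M+1)\tau\,(yp-kq)}{k^{M+2}}+\frac{4t(2p-\tau q)\big(1+4t(y^2-q)\big)}{k^{M+1}}. \tag{3.18}
$$

To find the constant, take $\mathcal O=1$ and let $t\to\infty$ in the integral. Since $k\ge1/2y$, the function $T/t^2$ is bounded by a polynomial in $y$ for $t\ge1$. The measure concentrates at $q=0$, $y=1$, where $T/t^2\to32p$. The integrations over $q$ and $y$ supply a factor $1/8t^2$. The integral thus tends to $4\int_0^2p^{M-1}dp=2^{M+2}/M$.

For all large $t$ this integral is positive and equals $\lim 1/\mathcal N_N$, which is independent of $t$. Hence

$$
\mathcal N_N\longrightarrow M/2^{M+2}. \tag{3.19}
$$

Now suppose that $t=0$. The densities converge pointwise with the same constant (3.19), and only the first term of $T$ remains. The measure $dy\,d\varphi$ is invariant under Lorentz transformations of the hyperboloid $y^2-|\omega|^2=1$. Transforming $(1,\zeta)$ to $(\sqrt\tau,0)$ gives

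$$
\int k^{-M-3}\,\frac{dy\,d\varphi}{2\pi}=\frac{\tau^{-(M+3)/2}}{M+2}.
$$

Under $db$, the variable $\tau$ has density $(M-1)\tau^{M-2}$ on $[0,1]$. Also $\int p^{M-2}dx\,dq=2^{M+1}/[M(M+1)]$. The limiting density of $\tau$ is therefore $\frac12(M-1)\tau^{(M-3)/2}$.

This density has total mass one, so Scheffé's lemma shows that no probability is lost in the limit. Equation (2.3) gives $\sigma(0,M)=1/(M+1)$, which is Eq. (1.2) at $t=0$.

## 4 Exact Results

### 4.1 General Magnetic Field

Let $t>0$. We put $\mathcal O=\tau/(M-1)$ in Eq. (3.17).

For any $m\geq2$, the first coordinate $\zeta$ of a uniform unit vector $b\in\mathbb C^m$ has density $(m-1)\tau^{m-2}/\pi$ on the unit disc. The point $b_0=(\omega/(1+y),0,\dots,0)$ satisfies

$$
|b-b_0|^2=vk,\qquad 1-|b_0|^2=v .
$$

The Newton kernel $|b-b_0|^{2-2m}$ and the Poisson kernel $(1-|b_0|^2)|b-b_0|^{-2m}$ both have mean $1$ over the sphere. Consequently

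$$
\frac1\pi\int\tau^{m-2}k^{1-m}\,d^2\zeta=\frac1\pi\int\tau^{m-2}k^{-m}\,d^2\zeta=\frac{v^{m-1}}{m-1}. \tag{4.1}
$$

Every term of the $b$-integral is of one of these two types. We obtain $\sigma=M\,2^{-M-2}\int I\,d\mu$, with

$$
I=(M+1)v^{M+2}+8t(yp-q)v^{M+1}+4t\big(1+4t(y^2-q)\big)\Big(\frac{2pv^M}{M}-\frac{qv^{M+1}}{M+1}\Big).
$$

Only integrations by parts remain. Write $\langle\phi\rangle=\int_1^\infty\phi\,e^{-2t(y^2-1)}dy$, so that $4t\langle y\phi\rangle=\phi(1)+\langle\phi'\rangle$. Using $v'=-v^2/2$ and $yv=2-v$, we find

$$
\begin{aligned}
(M+1)\langle v^{M+2}\rangle&=2-8tK, &\qquad \langle(1+4ty^2)v^M\rangle&=1+J+K-\tfrac12MK,\\
2\langle v^M\rangle&=J+K, & \langle(1+4ty^2)v^{M+1}\rangle&=2-(M-1)J-4tK .
\end{aligned}\tag{4.2}
$$

Thus $\langle I\rangle=I_0+4tK\,I_1+4tJ\,I_2$, where

$$
\begin{aligned}
I_0&=2+\frac{8tp}{M}-\frac{8tq}{M+1},\\
I_1&=p-2+\frac{2p(1-2tq)}{M}+\frac{4tq}{M+1},\\
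I_2&=\frac{2p(1-2tq)}{M}+\frac{4tq^2-(M+3)q}{M+1}.
\end{aligned}
$$

Each $p^{M-2}I_j$ equals $\partial_p\alpha+(\partial_q-2t)\beta$, with $\alpha$ and $\beta$ as in the following table.

| $j$ | $\alpha$ | $\beta$ | $2x\alpha+\beta$ at $q=1-x^2$ |
|---|---|---|---|
| 0 | $\dfrac{2p^{M-1}}{M+1}$ | $4p^{M-2}\Big(\dfrac q{M+1}-\dfrac pM\Big)$ | $-\dfrac{4p^{M-1}}{M(M+1)}$ |
| 1 | $\dfrac{p^M}{M}-\dfrac{2Mp^{M-1}}{M^2-1}$ | $2qp^{M-2}\Big(\dfrac pM-\dfrac1{M+1}\Big)$ | $\dfrac{2p^{M-1}}M\Big(\dfrac1{M+1}-\dfrac x{M-1}\Big)$ |
| 2 | $-\dfrac{qp^{M-1}}{M+1}$ | $2qp^{M-2}\Big(\dfrac pM-\dfrac q{M+1}\Big)$ | $\dfrac{2(1-x^2)p^{M-1}}{M(M+1)}$ |

With $\mathcal E=e^{-2t(1-x^2)}$, Green's theorem gives

$$
\int p^{M-2}I_j\,e^{-2tq}\,dx\,dq=\int_{-1}^1\Big\{\mathcal E\,(2x\alpha+\beta)\big|_{q=1-x^2}-\beta\big|_{q=0}\Big\}\,dx . \tag{4.3}
$$

The term at $q=0$ occurs only for $j=0$, and contributes $1/M$ to $\sigma$. The last column of the table supplies the remaining terms of Eq. (1.2), which is now proved.

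### 4.2 Threefold Integral

Denote the variables $\lambda,\lambda_1,\lambda_2$ of Ref. [1] by $x,z,y$, and put

$$
s=y+z,\qquad \mathcal G=1-\mathcal E,\qquad \mathcal Y=e^{-2t(y^2-1)},\qquad \mathcal R=x^2+y^2+z^2-2xyz-1 .
$$

The result in Section 5 of that paper reads

$$
\sigma=\frac12\int_{-1}^1dx\int_1^\infty dy\int_1^\infty dz\,\Big(\frac ps\Big)^M\mathcal Y\,(f_1+f_2), \tag{4.4}
$$

where

$$
f_1=\Big[\frac{1-x}p+\frac{y^2+z^2-2}{s^2}\Big]\Big\{\frac{(1-x^2)(1+\mathcal E)-(z^2-y^2)\mathcal G}{\mathcal R^2}+\frac{4t}{\mathcal R}\big[(1-x^2)\mathcal E+y^2\mathcal G\big]\Big\}
$$

and

$$
\begin{aligned}
\mathcal Rf_2={}&-\Big(1+\mathcal E-\frac{\mathcal G}{t(1-x^2)}\Big)\frac{1-x}{ps}\Big\{(z-y)\Big[3+\frac{2p(yz-x)}{\mathcal R}\Big]+4t\big[p(y-xz)-y^2s\big]\Big\}\\
&+\mathcal G\Big\{1+\frac{2(1-x)(yz-x)}{\mathcal R}+\frac{4t}s\big[(1-x)(y-xz)+y^2(z-y)\big]\Big\}.
\end{aligned}
$$

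At $t=0$ the ratio $\mathcal G/t$ is read as $2(1-x^2)$. Appendix B shows by Green's theorem that the right sides of Eqs. (4.4) and (1.2) are equal. This completes the proof of the statement in Section 1.

### 4.3 Special Cases

(a) At $t=0$ we have $\sigma=1/(M+1)$, so that $\overline g=M^2/[2(M+1)]$.

(b) For large $t$, both $2tJ$ and $2tK$ equal $\frac12+O(1/t)$. At $x=1$ the braces in Eq. (1.2) are therefore $M/(M^2-1)+O(1/t)$. The end point $x=1$ carries the weight $2^{M-1}/4t+O(t^{-2})$, while $x=-1$ contributes only $O(t^{-M})$. Hence

$$
\sigma=\frac1M-\frac{M}{M^2-1}\,\frac1{8t}+O(t^{-2}). \tag{4.5}
$$

This contains the GUE limit of Appendix C of Ref. [1] and the tail derived in its Appendix D.

(c) Let $M\to\infty$ with $t/M$ fixed. The integral in Eq. (1.2) is concentrated on $1-x=O(1/M)$. Since $0\le2tJ\le2tK\le\frac12$, the braces are asymptotic to $1/M$ there. The weak-localization term then tends to the Lorentzian

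$$
\frac M2-\overline g\longrightarrow\frac12\,\frac1{1+8t/M}. \tag{4.6}
$$

## 5 Discussion

The variable $y$, which is one of the non-compact eigenvalues in the sigma model, has a direct meaning here. The phase rigidity of the scattering state is

$$
\frac{|\psi^T\psi|^2}{|\psi|^4}=1-y^{-2}.
$$

The factor $e^{-2ty^2}$ is just the normalization of the Gaussian density of $H\psi$. The compact variable $x$ comes from the second moment of the Jacobian. The two enter separately, which is why Eq. (1.2) contains only products of one-dimensional integrals.

Anticommuting variables are used only to express a determinant, and every identity involving them is an identity between polynomials. No supermanifold has to be parametrized, and no contour is deformed. The question of boundary terms in a superintegral does not arise. The singular denominator $\mathcal R$ is absent from the derivation and enters only in the comparison with Ref. [1].

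Our proof concerns the Gaussian model with ideal leads at the band centre, which is the setting of the exact result of Ref. [1]. It does not address the relation between $t$ and the flux through a real billiard. Nor does it cover unequal transmission coefficients or correlations between different energies, which the sigma model can treat [4].

## 6 Conclusions

For $M\ge2$ ideal channels and every $t\ge0$, the mean conductance of the Pandey–Mehta model at the band centre follows from the distribution of a single scattering state. Gaussian conditioning gives this distribution, and the Newton and Poisson kernels give its required moment. The outcome, Eq. (1.2), proves the threefold-integral formula of Ref. [1] and makes its limiting cases immediate.

## Appendix A

We prove Eq. (3.15), taking $x_0=0$ and $|n|=1$. By continuity we may assume $p>0$ and $\tau>0$.

For one site, with anticommuting sources $\theta_\mu,\bar\theta_\mu$ and any non-zero $n'\in\mathbb R^5$,

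$$
\int d\chi\,\exp\Big(n'[\chi]+\sum_\mu(\bar\chi_\mu\theta_\mu+\bar\theta_\mu\chi_\mu)\Big)=|n'|^2\exp\big(n'[\theta]/|n'|^2\big). \tag{A.1}
$$

Indeed, completing the square shows that the integral is $|n'|^2$ times the exponential of a quadratic form in the sources. The part of the integral that is quadratic in the sources is linear in $n'$, and direct multiplication identifies it as $n'[\theta]$.

For a complex vector $g$, substituting $\chi_\mu=g\beta_\mu$ and $\bar\chi_\mu=\bar g\bar\beta_\mu$ turns $n[\chi]$ into $n_g[\beta]$, where

$$
n_g=\big(|g|^2x,\ |g|^2w,\ \overline{g^Tg}\,c\big).
$$

Let $\gamma_\mu$ collect the variables at the first two sites, and let $\beta_\mu$ be its second component. By Eq. (A.1), the last two sites of the block (3.12) contribute $e^{n_\xi[\beta]}$.

At the $M$ channel sites, the block $i1_M$ changes $n$ into $m=(p,w,c)$, with $|m|^2=2p$. These sites contribute $(2p)^Me^{m[\theta]/2p}$, where

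$$
\theta_1=R\gamma_1,\qquad \bar\theta_1=\bar L\bar\gamma_1,\qquad \theta_2=L\gamma_2,\qquad \bar\theta_2=\bar R\bar\gamma_2 .
$$

In $m[\theta]/2p$, the terms containing $L^\dagger R$ and $R^\dagger L$ cancel the corresponding terms from the corner of $X$. What is left involves only

$$
R^\dagger R=L^\dagger L=\begin{pmatrix}1&\bar\zeta\\ \zeta&1\end{pmatrix},\qquad R^TL=\begin{pmatrix}\zeta&1\\1&\bar\zeta\end{pmatrix}.
$$

Choose a unit vector $g\in\mathbb C^2$ with $g^Tg=\zeta$, and put $\Gamma=(g,\bar g)$. The two matrices above are then $\Gamma^\dagger\Gamma$ and $\Gamma^T\Gamma$, and $|\det\Gamma|^2=\tau$. With $\chi_\mu=\Gamma\gamma_\mu$ and $\bar\chi_\mu=\bar\Gamma\bar\gamma_\mu$, we obtain

$$
F=(2p)^M\!\int d\gamma\;e^{m[\chi]/2p}\Big\{1+n_\xi[\beta]+\eta\sum_\mu\bar\beta_\mu\beta_\mu+(|n_\xi|^2+\eta^2)\,\bar\beta_1\beta_1\bar\beta_2\beta_2\Big\}. \tag{A.2}
$$

We evaluate the terms of the integral in turn.

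*The constant term* gives $|\det\Gamma|^4/(2p)^2=\tau^2/(2p)^2$.

*The quartic term* sets $\beta=\bar\beta=0$ in the exponent. It gives $|n_\xi|^2+\eta^2$ times

$$
|m_g|^2/(2p)^2=(2p-\tau q)/(2p)^2 .
$$

*The quadratic terms* are averages in the weight $e^{m[\chi]/2p}$, which factorizes over the two sites. At one site, differentiating $\ln|m/2p+sn'|^2$ at $s=0$ shows that $n'[\chi]$ has mean $2n'\cdot m$. The form $\sum_\mu\bar\chi_\mu\chi_\mu$ has mean zero, because $|n'|^2-x_0^2$ is even in $x_0$. Thus the term linear in $\eta$ drops out. Furthermore,

$$
\beta_\mu=g'^{\,T}\chi_\mu,\qquad g'=\frac{g-\zeta\bar g}{\tau},\qquad |g'|^2=\frac1\tau,\qquad g'^{\,T}g'=-\frac\zeta\tau .
$$

The mean of $n_\xi[\beta]$ is therefore

$$
2(n_\xi)_{g'}\cdot m=\frac2\tau\Big[|\xi|^2(xp+|w|^2)-q\operatorname{Re}(\zeta\,\xi^T\xi)\Big],
$$

and it must be multiplied by the total weight $\tau^2/(2p)^2$.

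Since $xp+|w|^2=p-q$ and $|n_\xi|^2=|\xi|^4(1-q)+|\xi^T\xi|^2q$, the three contributions add up to Eq. (3.15).

## Appendix B

Let $\Sigma$ denote the right side of Eq. (4.4). The symbols $u,\rho,m,\omega_j,\alpha,\beta$ are local to this appendix.

### Preliminaries

We have

$$
\mathcal R=(z-xy)^2+(1-x^2)(y^2-1)\ge(z-y)^2+(1-x)(yz-x).
$$

Together with $|z-y|\le yz-1$ and $\mathcal G\le2t(1-x^2)$, this gives $|f_j|\le\text{const}\cdot y^2/(p\mathcal R)$. Since

$$
\int \frac{dz}{\mathcal R}\le\frac{\pi}{\sqrt{(1-x^2)(y^2-1)}},
$$

the integral converges absolutely for $t>0$. At $t=0$ we have $f_2=0$ and $f_1\ge0$. In both cases the order of integration is immaterial.

Replace $z$ by $u=p/s\in(0,1)$. At fixed $u$, the point $(p,y)$ ranges over the triangle

$$
\mathcal T_u=\{y\ge1,\ \ u(1+y)\le p\le2\}.
$$

Put

$$
\rho=\frac{u^2\mathcal R}p=p(1+u^2-2uy)+2u^2(y^2-1),\qquad m=p-2uy,\qquad \Lambda=\frac{1-u^2}\rho+\frac1p .
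$$

The first bracket of $f_1$ equals $\rho\Lambda/p$, and

$$
u(z-y)=m,\qquad u(y-xz)=p(uy-x),\qquad \frac{2p(yz-x)}{\mathcal R}=p\Lambda-2 .
$$

Hence

$$
2\Sigma=\int_0^1u^M\,du\int_{\mathcal T_u}\mathcal Y\,(\omega_1+\omega_2)\,dp\,dy,
$$

where $\omega_j=pf_j/u^2$ are given by

$$
\begin{aligned}
p\rho\,\omega_1={}&\Lambda\big[u^2(2-p)(1+\mathcal E)-m\mathcal G\big]+4t\rho\Lambda\big[p(2-p)\mathcal E+y^2\mathcal G\big],\\
p\rho\,\omega_2={}&\Big[\frac{\mathcal G}{tp}-(2-p)(1+\mathcal E)\Big]\Big[m\Big(\Lambda+\frac1p\Big)+4t\big(p(uy-x)-y^2\big)\Big]\\
&+\mathcal G\Big[2x+(2-p)(p\Lambda-1)+4t\big(p(2-p)(uy-x)+y^2m\big)\Big].
\end{aligned}
$$

### Divergence Form

In the $(p,y)$-plane consider the vector fields

$$
\mathbf A=(-m,\ y-u),\qquad \mathbf B=\big(u(2-p),\ 1-uy\big).
$$

They satisfy

$$
\operatorname{div}\mathbf A=0,\qquad \mathbf A\cdot\nabla\rho=-(1-u^2)m,
$$

$$
\operatorname{div}\mathbf B=-2u,\qquad \mathbf B\cdot\nabla\rho=u(2-p)(1-u^2)-2u\rho .
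$$

For any smooth functions $\alpha,\beta$ it follows that

$$
\begin{aligned}
\operatorname{div}\frac{\mathcal Y(\alpha\mathbf A+\beta\mathbf B)}{p\rho}=\frac{\mathcal Y}{p\rho}\Big\{&\big[m\alpha-u(2-p)\beta\big]\Lambda+\mathbf A\cdot\nabla\alpha+\mathbf B\cdot\nabla\beta\\
&-4ty\big[(y-u)\alpha+(1-uy)\beta\big]\Big\}.
\end{aligned}\tag{B.1}
$$

We apply this twice, using $\partial_p\mathcal E=4tx\mathcal E=-\partial_p\mathcal G$.

First take $\alpha=-\mathcal G$ and $\beta=-u(1+\mathcal E)$. By the identity

$$
(1-u^2)p(2-p)+xm+xu^2(2-p)-2uy(1-uy)=\rho,
$$

the function $\mathcal Y\omega_1$ exceeds the divergence (B.1) by

$$
4t\mathcal Y\Big[\frac{y^2\mathcal G}{p^2}+\frac{(3-p)\mathcal E}p\Big]=-\operatorname{div}\Big[\mathcal Y\mathcal G\Big(\frac1p,\frac y{p^2}\Big)\Big]+\frac{8t(2-p)}p\,\mathcal Y\mathcal E . \tag{B.2}
$$

Next take $\alpha=\mathcal G/(tp)-2(2-p)\mathcal E$ and $\beta=-2y\mathcal G$. Then $p\rho\,\omega_2$ and the braces in Eq. (B.1) both expand to

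$$
\begin{aligned}
&\frac{m\mathcal G}{tp}\Big(\Lambda+\frac1p\Big)+\mathcal G\Big[2uy(2-p)\Lambda-2(1-uy)-\frac{4y(y-u)}p+8ty^2(1-uy)\Big]\\
&\qquad-2(2-p)\mathcal E\Big[m\Big(\Lambda+\frac1p\Big)+4t\big(p(uy-x)-y^2\big)\Big].
\end{aligned}
$$

Thus $\mathcal Y(\omega_1+\omega_2)$ is the sum of the expression (B.2) and the divergence (B.1), taken with

$$
\alpha=\frac{\mathcal G}{tp}-2(2-p)\mathcal E-\mathcal G,\qquad \beta=-u(1+\mathcal E)-2y\mathcal G .
$$

### Boundary Terms

The only zero of $\rho$ in $\mathcal T_u$ is at $(p,y)=(2,1/u)$. On the line $p=2-\varepsilon$, the normal component of the field in Eq. (B.1) is

$$
O\Big(\frac{\varepsilon}{\varepsilon+(1-uy)^2}\Big).
$$

Its flux is $O(\sqrt\varepsilon)$, so the side $p=2$ contributes nothing. The field in Eq. (B.2) vanishes on that side.

On the other two sides, $\rho=p(1-u)^2$ and $p$ runs from $2u$ to $2$. The outward fluxes of $\mathbf A/p\rho$ and $\mathbf B/p\rho$, in units of $dp/[p^2(1-u)]$, are $-1,-1$ on $y=1$ and $+1,-1$ on $y=p/u-1$. Including the field in Eq. (B.2), the total flux is

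$$
\int_{2u}^2\frac{dp}{p^2}\Big\{\frac{\mathcal Y(\alpha-\beta)-(\alpha+\beta)|_{y=1}}{1-u}+(1+\mathcal Y)\mathcal G\Big\},
$$

where $y=p/u-1$ unless otherwise indicated.

The term containing $1/t$ is removed by the identity

$$
\frac{(\mathcal Y-1)\mathcal G}{tp^3}=-\frac d{dp}\,\frac{(\mathcal Y-1)\mathcal G}{2tp^2}-\frac{2x(\mathcal Y-1)\mathcal E}{p^2}-\frac{2y\,\mathcal Y\mathcal G}{up^2}.
$$

The function being differentiated vanishes at both ends. The braces may therefore be replaced by

$$
\frac4{1-u}-2\mathcal E-2\mathcal Y\Big(\mathcal E+\frac{y\mathcal G}u\Big).
$$

Since $\int_{2u}^2dp/p^2=(1-u)/2u$, we arrive at

$$
\Sigma=\int_0^1u^M\,du\,\Big\{\frac1u-\int_{2u}^2\frac{dp}{p^2}\Big[\mathcal E+\mathcal Y\Big(\mathcal E+\frac{y\mathcal G}u\Big)\Big]+4t\int_{\mathcal T_u}\frac{2-p}p\,\mathcal Y\mathcal E\,dp\,dy\Big\}.
$$

At $t=0$ this is $1/(M+1)$, as required. For $t>0$ we integrate over $u$ first, substituting $u=pv/2$ in the boundary terms that contain $\mathcal Y$. The result is

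$$
\Sigma=\frac1M-\frac1{2^{M+1}}\int_{-1}^1\Big\{p^{M-1}\mathcal E\Big[\frac{1-4tJ(1-x^2)}{M+1}+\frac12\langle v^{M+2}\rangle\Big]+K\,p^{M-2}\mathcal G\Big\}\,dx .
$$

Finally, Eq. (4.2) gives $\frac12\langle v^{M+2}\rangle=(1-4tK)/(M+1)$, and an integration by parts gives

$$
\int_{-1}^1p^{M-2}\mathcal G\,dx=\frac{4t}{M-1}\int_{-1}^1p^{M-1}x\,\mathcal E\,dx .
$$

With these substitutions, $\Sigma$ is the right side of Eq. (1.2).
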